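# The Computational Price of Ranking with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In ranking with abstention, a scoring function is not judged on pairs of points at distance at most $\gamma$. We ask what this exemption costs a learner that must run in polynomial time. We study linear scoring functions in the bipartite setting, assuming only that the minimizability gap of the abstention loss is zero. For every finite pattern of close and far pairs, we determine the best excess loss achievable in polynomial time, up to universal constants. It is the *cluster weight*: the maximum, over sets $S$ of diameter at most $\gamma$, of the probability that a random pair is far and has its first point in $S$. The upper bound is attained by a proper algorithm, with no margin, Lipschitz or noise condition. The lower bound covers improper algorithms and assumes the hardness of learning halfspaces with Massart noise, a known consequence of the subexponential hardness of Learning with Errors (LWE). In terms of the abstention rate $\alpha$ alone, the price is $\Theta(\sqrt\alpha)$.

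## 1. Introduction

A ranking system is often asked to order two items that are almost identical, and it is natural to let it decline. Mao, Mohri and Zhong (2023a) formalized this as *ranking with abstention*: pairs at distance at most $\gamma$ incur a fixed cost, and all other pairs incur the misranking loss. They showed that, without abstention, the usual surrogate losses admit no useful $\mathcal H$-consistency bound on equicontinuous hypothesis sets. With abstention, they proved such bounds for linear functions and one-hidden-layer networks.

These bounds involve two *minimizability gaps*. The gap of the target loss expresses a modeling assumption: it vanishes when some hypothesis ranks all far pairs optimally. The gap of the surrogate loss depends on the training method, and it can remain large when the first gap is zero.

Suppose, then, that the target gap is zero. Can *any* efficient algorithm find a nearly optimal linear scoring function? Empirical risk minimization succeeds for every $\gamma$, so the question is purely computational.

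We show that the answer is yes without abstention and, under a standard hardness assumption, no with it. We also determine the unavoidable excess loss. Call a set of diameter at most $\gamma$ a *cluster*, and define
$$\pi=\max_{S\text{ cluster}}\ \mathbb P\big(X\in S,\ \|X-X'\|>\gamma\big).$$
For every finite pattern of close and far pairs, the best excess loss achievable in polynomial time lies between a universal constant times $\pi$ and $8\pi$.

We further show that the worst price at abstention rate $\alpha$ is $\Theta(\sqrt\alpha)$. Exempting a fraction $\alpha$ of the pairs can thus force an efficient learner to lose far more than $\alpha$ on the remaining ones. On the other hand, one can abstain on most pairs at almost no price, provided that no cluster is heavy.

**Technical novelty.** Without abstention, a zero gap means that the conditional probability is a monotone function of a linear score. With abstention, monotonicity is promised only on far pairs, and the conditional probability need not be close to any such function.

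Our main structural observation concerns the classes of points that are far from the same members of a small random set. At any level of the conditional probability, the points that violate monotonicity within their own class essentially lie in two approximate clusters. This holds for all classes together, however many there are. To exploit it, we give an estimator whose error is twice the size of the violations, with no factor depending on the dimension or the scale of the data. We then convert the estimate into a linear scoring function.

**Structure of the paper.** Section 2 defines the setting and states the guarantees of our algorithms. Section 3 gives the matching negative results, and shows that the standard surrogate losses do not provide our guarantees. Related work is discussed in Appendix A, and the proofs are in Appendices B to F.

## 2. Efficient Bipartite Ranking with Abstention

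We first fix the notation and define the cluster weight.

### 2.1 Preliminaries

Fix $p\in\{1,2,\dots\}\cup\{\infty\}$, its conjugate $q$, and a rational $\gamma\ge0$. The input space is the unit $\ell_p$ ball of $\mathbb R^d$, $d\geq2$, and labels are in $\{0,1\}$. Since we study running times, inputs are rational vectors written with at most $b$ bits. No sample size below depends on $b$.

Let $\mu$ be the marginal distribution and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. The variables $X,X'$ are independent with law $\mu$. Let $F(x,x')=1_{\|x-x'\|_p>\gamma}$. A pair is *far* if $F=1$ and *close* otherwise.

With $\operatorname{sgn}(0)=0$, the bipartite abstention loss of Mao et al. (2023a), with cost $c$, is
$$\mathsf L(h,x,x',y,y')=\tfrac12\Big[|y-y'|-(y-y')\operatorname{sgn}\big(h(x)-h(x')\big)\Big]F(x,x')+c\,\big(1-F(x,x')\big).$$
The hypothesis set is $\mathcal H=\{x\mapsto w\cdot x:\|w\|_q\le W\}$ with $W>0$. Offsets and positive rescalings do not affect $\mathsf L$, so we identify hypotheses with vectors $w\in\mathbb R^d$.

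Let $\mathcal R(h)$ be the expected loss and $\mathcal R^*(\mathcal H)$ its infimum over $\mathcal H$. The minimizability gap is
$$\mathcal M(\mathcal H)=\mathcal R^*(\mathcal H)-\mathbb E\Big[\inf_{h\in\mathcal H}\mathbb E[\mathsf L\mid X,X']\Big].$$
A linear function can order a far pair either way. Hence, with $\Delta=\eta(X)-\eta(X')$, every scoring function $h$ satisfies
$$\mathcal E(h):=\mathcal R(h)-\mathcal R^*(\mathcal H)+\mathcal M(\mathcal H)=\tfrac12\,\mathbb E\Big[F(X,X')\Big(|\Delta|-\Delta\operatorname{sgn}\big(h(X)-h(X')\big)\Big)\Big].\tag{1}$$

We call a distribution *zero-gap* if $\mathcal M(\mathcal H)=0$. In that case $\mathcal E(h)$ is the excess loss over the best hypothesis. As the support of $\mu$ is finite, a distribution is zero-gap exactly when some $w^*$ satisfies, on the support,
$$F(x,x')=1\ \text{ and }\ \eta(x)>\eta(x')\quad\Longrightarrow\quad w^*\cdot x>w^*\cdot x'.\tag{2}$$
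Raising $\gamma$ removes pairs from the loss, but it also weakens the promise (2). Our results measure the net effect.

**Cluster weight.** For $\xi\ge0$, define
$$\pi_\xi(\mu)=\max\Big\{\mathbb E\big[\psi(X)F(X,X')\big]\ :\ 0\le\psi\le1,\ \ \mathbb E\big[\psi(X)\psi(X')F(X,X')\big]\le\xi\,\mathbb E[\psi(X)]\Big\}.$$
A feasible $\psi$ is a fractional set whose points are, on average, far from a part of it of mass at most $\xi$. When $\xi=0$, the support of $\psi$ is a cluster, so $\pi_0(\mu)$ is the *cluster weight* $\pi(\mu)$ of the introduction. The feasible sets are compact and nested, so $\pi_\xi(\mu)\downarrow\pi(\mu)$ as $\xi\downarrow0$.

### 2.2 Guarantees in terms of the cluster weight

Theorem 1 bounds the excess loss by a quantity that depends only on the marginal distribution and the abstention rule. Expectations are over the sample and the randomness of the algorithm.

**Theorem 1 (Guarantee in terms of the cluster weight).** *There is an algorithm that, given $\xi,\epsilon\in(0,\frac12]$, uses $\operatorname{poly}(d,\epsilon^{-1/\xi})$ examples and $\operatorname{poly}(d,b,\epsilon^{-1/\xi})$ time, and returns $\hat w\in\mathcal H$ such that, for every zero-gap distribution,*
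$$\mathbb E\big[\mathcal R(\hat w)\big]-\mathcal R^*(\mathcal H)\le8\,\pi_\xi(\mu)+\epsilon.$$

For fixed $\xi$, the running time is polynomial in $d$, $b$ and $1/\epsilon$. There is no surrogate minimizability gap and no factor $1/(W\gamma)$. The algorithm uses the distance only through $F$, so the theorem holds for any symmetric and efficiently computable abstention rule.

The proof draws a few unlabeled *anchors* and groups the sample points according to the anchors from which they are far. Suppose that $\eta(x)>\theta$, while some $x'$ in the same group has $\eta(x')\le\theta$ and $w^*\cdot x'\ge w^*\cdot x$. Every anchor far from $x$ is far from $x'$. By (2), each such anchor with $\eta>\theta$ scores higher than $x$. Two points that both have this property relative to the whole support cannot be far, since each would score higher than the other. The details are in Appendix C.

### 2.3 Guarantees in terms of the abstention rate

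Let $\alpha=\mathbb P(0<\|X-X'\|_p\le\gamma)$ be the rate of abstention on distinct points. A bound in terms of $\alpha$ needs no tolerance parameter.

**Theorem 2 (Guarantee in terms of the abstention rate).** *There is an algorithm that, given $\epsilon\in(0,\frac12]$, uses $\operatorname{poly}(d,1/\epsilon)$ examples and $\operatorname{poly}(d,b,1/\epsilon)$ time, and returns $\hat w\in\mathcal H$ such that, for every zero-gap distribution,*
$$\mathbb E\big[\mathcal R(\hat w)\big]-\mathcal R^*(\mathcal H)\le\sqrt{32\,\alpha}+\epsilon.$$

The algorithm does not need to know $\alpha$. For $\gamma=0$ we have $\alpha=0$, so the lower bounds of the next section are entirely due to abstention. The proof is in Appendix D.

## 3. Price of Abstention

We now show that both guarantees are optimal up to constant factors. For Theorem 1, this holds for each pattern of close and far pairs separately.

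### 3.1 Negative Results for Efficient Algorithms

Let $\gamma>0$. A *pattern* is a distribution $\mu_0$ with rational weights on finitely many rational points of an open unit $\ell_p$ ball, no two of which are at distance exactly $\gamma$. A marginal $\mu$, in any dimension, *has pattern* $\mu_0$ if some map $T$ sends $\mu$ to $\mu_0$ and satisfies $F(x,x')=F(Tx,Tx')$ on the support of $\mu$. A pattern thus specifies finitely many types of points, their frequencies, and which types are far from each other.

For $p=\infty$ and $\gamma<1$, every finite graph without isolated vertices arises as the graph of far pairs of a pattern. To see this, use one coordinate per edge, equal to $3\gamma/4$ and $-3\gamma/4$ at its two endpoints and to $0$ at the other vertices.

A *Massart halfspace distribution* on $\mathbb R^N\times\{0,1\}$ has an arbitrary marginal. The label of $x$ is $1_{w\cdot x\ge\theta}$, flipped with a probability that depends on $x$ and is at most a fixed constant below $\frac12$. Let $\mathrm{OPT}$ denote its Bayes error.

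**Assumption (M).** *There is a constant $c_0>0$ such that no $\operatorname{poly}(N)$-time algorithm, given examples from an arbitrary Massart halfspace distribution, returns with probability at least $\frac23$ an efficiently evaluable classifier with error at most $\mathrm{OPT}+c_0$.*

Diakonikolas, Kane, Manurangsi and Ren (2022, Theorem 1.2) derive this from the subexponential hardness of LWE. They show that constant error is unavoidable even when $\mathrm{OPT}=o(1)$. They write examples as real vectors, and we follow the usual convention of reading them to polynomial precision. Our reduction is exact and applies in either model.

**Theorem 3 (Negative results for every pattern).** *Assume (M). Let $\mu_0$ be a pattern with $\pi(\mu_0)>0$. No $\operatorname{poly}(d,b)$-time algorithm returns an efficiently evaluable scoring function $h$, linear or not, such that*
$$\mathbb E\big[\mathcal R(h)\big]-\mathcal R^*(\mathcal H)\le\frac{c_0}{8}\,\pi(\mu_0)$$
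*for all zero-gap distributions with pattern $\mu_0$.*

The proof hides a Massart instance inside the optimal cluster, where (2) imposes no constraint, and sets $\eta=\frac12$ elsewhere. Ranking a point of the cluster against an outside point then amounts to classifying it.

Define the *price* of a family of distributions as the infimum of the numbers $r$ such that some $\operatorname{poly}(d,b)$-time algorithm has expected excess loss at most $r$ throughout the family.

**Corollary 4 (Price of abstention).** *Assume (M).*

1. *For every pattern $\mu_0$, the price of the zero-gap distributions with pattern $\mu_0$ lies between $\frac{c_0}{8}\pi(\mu_0)$ and $8\pi(\mu_0)$.*
2. *For $\gamma\in(0,1)$ and $\alpha\in(0,1]$, the price of the zero-gap distributions with $\mathbb P(\|X-X'\|_p\le\gamma)\le\alpha$ lies between $\frac{c_0}{48}\sqrt\alpha$ and $\sqrt{32\alpha}$.*

*The upper bounds do not require (M).*

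Both results are proved in Appendix E. The following examples show that the abstention rate does not determine the price.

| Pattern | Probability of abstention | Cluster weight |
|---|---|---|
| $M$ equally likely types, all mutually far | $\frac1M$ | $\frac1M(1-\frac1M)$ |
| Mutually far types: one of weight $\beta\le\frac12$, and $M\gg\beta^{-2}$ sharing the rest equally | $\approx\beta^2$ | $\beta(1-\beta)$ |
| Two groups of $M$ equally likely types, with distinct types far exactly when in the same group | $\frac12+\frac1{2M}$ | $\frac{M-1}{2M^2}$ |

In the last example, each group may follow its own monotone function of $w^*\cdot x$. The learner abstains on more than half of the pairs, yet the price is at most $4/M$.

The bipartite structure is essential for the upper bounds. In general pairwise ranking, the pairs $(0,x)$ can carry the labels of a homogeneous Massart instance, so the problem is hard even at $\gamma=0$.

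### 3.2 Negative Results for Surrogate Losses

The surrogate losses studied by Mao et al. (2023a) are $\Phi\big((y-y')(h(x)-h(x'))\big)1_{y\ne y'}$, where $\Phi$ is the hinge, exponential or sigmoid function. Let $\mathcal R_\Phi$ denote the expected surrogate loss. Approximately minimizing it does not yield the guarantees of Section 2.

**Proposition 5 (Negative results for surrogate losses).** *Let $\gamma\in(0,1)$, $M\ge2$ and $\delta>0$. For each of these three functions $\Phi$, there are a zero-gap distribution with $\alpha=1/M$ and $\pi\le1/M$, and a hypothesis $h\in\mathcal H$, such that*
$$\mathcal R_\Phi(h)-\mathcal R_\Phi^*(\mathcal H)\le\delta\qquad\text{and}\qquad\mathcal R(h)-\mathcal R^*(\mathcal H)=\tfrac12\big(1-\tfrac1M\big).$$

Thus the surrogate minimizability gap cannot be dropped from their bounds, even when the target gap is zero and the price is small. The proof is in Appendix F.

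## 4. Conclusion

For linear bipartite ranking with a zero minimizability gap, abstaining on close pairs has a computational price, and that price is the cluster weight up to universal constants. We have not determined the exact constant. We also do not know whether the running time in Theorem 1 can be made polynomial in $1/\xi$. The polynomials in our bounds have high degree, and it would be useful to find practical algorithms with the same guarantees.

## Appendix A. Related work

$\mathcal H$-consistency bounds were introduced by Awasthi et al. (2022) and extended to ranking by Mao et al. (2023a, 2023b), from whom we take the loss and the hypothesis set. Mohri and Zhong (2026) address the equicontinuity obstruction through margin-shifted surrogates. These works compare two losses and do not study the limits of efficient algorithms. Ferrara et al. (2025) consider a different problem, that of choosing where a given ranker should abstain.

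At $\gamma=0$, condition (2) is the monotone single-index model. Efficient algorithms for Lipschitz links were given by Kalai (2004), Kalai and Sastry (2009) and Kakade et al. (2011). For misspecified models, Gollakota et al. (2023) obtain squared error $O(B\sqrt{\mathrm{opt}})+\epsilon$ against Lipschitz links and weights of norm at most $B$; see also Hu et al. (2024). Such guarantees depend on norm bounds and on the error of the best single-index model. Condition (2) controls neither.

Our proofs use several earlier ideas:

- Refining a predictor wherever a linear function correlates with its residual goes back to Kalai (2004). Our update loop is the multicalibration algorithm of Hébert-Johnson et al. (2018).
- Diakonikolas et al. (2021) introduced Forster decompositions to make sample sizes independent of the bit length.
- Theorem 9 is a fixed-design variant of the distillation theorem of Chen et al. (2020), which builds on Cohen (1997). Cutting on the region of disagreement with a teacher is their idea. We give a proof because we need to reuse the labels and to avoid a sample size depending on $b$.
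- Classifying vertices by their adjacency to a small random sample is familiar from graph property testing (Goldreich et al., 1998).
- The source of hardness in Theorem 3 is the result of Diakonikolas et al. (2022).

To our knowledge, the question studied here and its answer in terms of the cluster weight are new.

## Appendix B. General tools

This appendix reduces the ranking problem to finding a partition of the sample within whose classes monotonicity is seldom violated (Theorem 10). Throughout, we may assume that $1/\epsilon\geq2$ is an integer.

### B.1 Estimating the conditional probabilities

Fix points $x_1,\dots,x_n\in\mathbb Q^d$, values $\eta_1,\dots,\eta_n\in[0,1]$ and a vector $w^*$. The algorithm knows only the points. Put $t_i=w^*\cdot x_i$ and
$$\underline\eta_i=\min\{\eta_j:t_j\ge t_i\},\qquad\overline\eta_i=\max\{\eta_j:t_j\le t_i\},\qquad\operatorname{osc}_i=\overline\eta_i-\underline\eta_i.\tag{3}$$
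Then $\underline\eta_i\le\eta_i\le\overline\eta_i$, and $\operatorname{osc}_i$ measures the failure of monotonicity at $x_i$. Let $D=d+1$.

We use the following theorem of Diakonikolas et al. (2021, "Algorithmic Generalized Forster Transform"). Given a finite subset of $\mathbb Z^D\setminus\{0\}$ and $\delta>0$, one can compute a nonzero subspace $V$ containing at least a $\dim V/D$ fraction of the points, and an invertible linear map $A:V\to V$, with this property. Over the points $v$ in $V$, the second moment matrix of $Av/\|Av\|_2$ is within $O(\delta)$ of $I_V/\dim V$ in spectral norm. The running time is polynomial in the input length and $\log(1/\delta)$.

**Lemma 6.** *Given a nonempty $R\subseteq[n]$, one can compute in polynomial time a set $R'\subseteq R$ with $|R'|\ge|R|/D$, and nonzero vectors $v_i\in\mathbb Q^D$ for $i\in R'$, such that the following holds with $\rho_i=\|v_i\|_\infty$. For every affine function $\ell$, there is $a\in\mathbb R^D$ with $\ell(x_i)=a\cdot v_i$ on $R'$, and*
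$$|\ell(x_i)|\ge\frac{\|a\|_1\,\rho_i}{2D}\quad\text{for at least }\frac{|R'|}{4D}\text{ indices }i\in R'.$$

*Proof.* Apply the theorem to positive multiples of the vectors $(x_i,1)$, $i\in R$, chosen to be integral and distinct. Take $\delta$ to be a small constant times $1/D$, so that the second moment matrix is at least $I_V/(2D)$. Let $R'$ index the points in $V$, and set $v_i=A(x_i,1)$.

Since $A$ is invertible, some $a\in V$ satisfies $\ell(x_i)=a\cdot v_i$ on $R'$. The case $a=0$ is trivial. Otherwise, the numbers $(a\cdot v_i)^2/(\|a\|_2^2\|v_i\|_2^2)$ lie in $[0,1]$ and have average at least $1/(2D)$. At least a $1/(4D)$ fraction of them are therefore at least $1/(4D)$. Conclude using $\|a\|_2\ge\|a\|_1/\sqrt D$ and $\|v_i\|_2\ge\rho_i$. ∎

The next lemma gives polynomially many tests which certify that $\eta$ is nearly constant on a set, up to the violations of monotonicity. Set
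$$s=\frac{\epsilon^3}{1536\,D^4},\qquad\kappa=\frac{\epsilon}{32\,D^2}.$$

**Lemma 7.** *Given a nonempty $S\subseteq[n]$, one can compute in polynomial time, from the points alone, a family $\mathcal T(S)$ of at most $3D|S|^2$ subsets of $S$ with the following property. If $u\in[0,1]$ satisfies $\big|\sum_{i\in B}(\eta_i-u)\big|\le3s|S|$ for all $B\in\mathcal T(S)$, then*
$$\sum_{i\in S}|\eta_i-u|\le2\sum_{i\in S}\operatorname{osc}_i+4\epsilon|S|.$$

*Proof.* **Construction.** Start with $R=S$ and $\mathcal T(S)=\{S\}$. While $|R|\ge\epsilon|S|$, perform the following round.

1. Apply Lemma 6 to $R$. Let $T$ consist of the $\lceil|R'|/(8D)\rceil$ indices of $R'$ with the smallest $\rho_i$. Let $\lambda=\max_{i\in T}\rho_i$ and $O=\{i\in R':\rho_i\ge\lambda\}$.
2. Form $2D$ functions $\phi:S\to[-1,1]$, namely the coordinates of $i\mapsto1_{i\in T}\,v_i/\lambda$ and of $i\mapsto1_{i\in O}\,v_i/\rho_i$.
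3. For each such $\phi$ and each $\theta\ge0$, add the sets $\{\phi>\theta\}$ and $\{\phi<-\theta\}$ to $\mathcal T(S)$ if they are nonempty.
4. Remove $T$ from $R$.

There are at most $|S|$ rounds, and each $\phi$ contributes at most $|S|$ sets. This gives the bound on $|\mathcal T(S)|$.

Write $r_i=\eta_i-u$. In each round $|T|\ge\epsilon|S|/(8D^2)$. Since $\phi=\int_0^1(1_{\phi>\theta}-1_{\phi<-\theta})\,d\theta$, the hypothesis gives
$$\Big|\sum_{i\in S}r_i\phi(i)\Big|\le6s|S|\le\kappa\epsilon|T|.\tag{4}$$

**The band.** The average of $r_i$ over $S$ lies in $[-\epsilon,\epsilon]$, so we can define
$$t^+=\max\{t_j:j\in S,\ r_j\le\epsilon\},\qquad t^-=\min\{t_j:j\in S,\ r_j\ge-\epsilon\}.$$
Let
$$Z=\{i\in S:t^-\le t_i\le t^+\},\qquad\ell_i=t_i-\frac{t^++t^-}2,\qquad\beta=\max\Big\{0,\frac{t^+-t^-}2\Big\}.$$
We record two facts.

(a) If $i\in Z$, then $|\ell_i|\le\beta$ and $|r_i|\le\operatorname{osc}_i+\epsilon$. Indeed, $t_i\le t^+$ gives $\underline\eta_i\le u+\epsilon$, and $t_i\ge t^-$ gives $\overline\eta_i\ge u-\epsilon$.

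(b) If $i\in S\setminus Z$, then $|\ell_i|>\beta$, $|r_i|>\epsilon$, and $r_i$ has the sign of $\ell_i$. Indeed, $t_i>t^+$ forces $r_i>\epsilon$, and $t_i<t^-$ forces $r_i<-\epsilon$. This settles the case $t^-\le t^+$. If $t^->t^+$, then $\ell_i\ge0$ implies $t_i>t^+$ and $\ell_i\le0$ implies $t_i<t^-$, which also excludes $\ell_i=0$.

**One round.** We claim that, in every round,
$$\sum_{i\in T}|r_i|\le2\sum_{i\in T\cap Z}|r_i|+\epsilon|T|.\tag{5}$$
The value $\ell_i$ is an affine function of $x_i$. Let $a$ represent it as in Lemma 6. If $a=0$, then $T\subseteq Z$ by (b), and (5) holds. Otherwise, divide $\ell$, $\beta$ and $a$ by $\|a\|_1$. Combining the inequalities (4) with the coefficients of $a$ gives
$$\sum_{i\in O}\frac{r_i\ell_i}{\rho_i}\le\kappa\epsilon|T|,\qquad\qquad\sum_{i\in T}r_i\ell_i\le\lambda\kappa\epsilon|T|.\tag{6}$$

Suppose that $\beta<\kappa\lambda$. We have $|R'\setminus O|\le|T|-1<|R'|/(8D)$. By Lemma 6, at least $|R'|/(8D)$ indices $i\in O$ therefore satisfy $|\ell_i|\ge\rho_i/(2D)>\beta$. These indices lie outside $Z$, and by (b) each contributes at least $\epsilon/(2D)$ to the first sum in (6). Each index of $O\cap Z$ contributes at least $-\beta/\lambda\geq-\kappa$, and all other terms are nonnegative. The sum is thus at least
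$$\frac{\epsilon|R'|}{16D^2}-\kappa|R'|=\kappa|R'|>\kappa\epsilon|T|,$$
a contradiction.

Hence $\beta\ge\kappa\lambda>0$. By (a), (b) and the second inequality in (6),
$$\beta\sum_{i\in T\setminus Z}|r_i|-\beta\sum_{i\in T\cap Z}|r_i|\le\sum_{i\in T}r_i\ell_i\le\beta\epsilon|T|,$$
which proves (5).

By (5) and (a), $\sum_{i\in T}|r_i|\le2\sum_{i\in T}\operatorname{osc}_i+3\epsilon|T|$. The sets $T$ are disjoint and cover all but at most $\epsilon|S|$ indices. Summing over the rounds completes the proof. ∎

**Theorem 8 (Estimation under violations of monotonicity).** *Let $y_i\sim\mathrm{Bernoulli}(\eta_i)$ be independent. There are $n_0=\operatorname{poly}(d/\epsilon)$ and a polynomial-time algorithm that, given $(x_i,y_i)_{i\le n}$ with $n\ge n_0$, returns $f\in[0,1]^n$ with*
$$\mathbb E\sum_{i=1}^n|f_i-\eta_i|\le2\sum_{i=1}^n\operatorname{osc}_i+7\epsilon n.$$
*Moreover, $f$ always belongs to a family $\mathcal F$ that does not depend on the labels and satisfies $\log|\mathcal F|\le\operatorname{poly}(d/\epsilon)\log n$.*

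*Proof.* Start from $f=0$. Call a level set $S=\{i:f_i=u\}$ *large* if $|S|\ge\epsilon sn$. As long as some large level set $S$ and some $B\in\mathcal T(S)$ satisfy
$$\Big|\sum_{i\in B}(y_i-u)\Big|>2s|S|,$$
change $f$ on $B$ by $\pm s$, according to the sign of the sum. A positive sum forces $u<1$ and a negative sum forces $u>0$. As $1/s$ is an integer, $f$ stays in $\{0,s,\dots,1\}^n$.

Each update decreases $\sum_i(y_i-f_i)^2$ by at least $4s^2|S|-s^2|B|\ge3\epsilon s^3n$. There are therefore at most $I=1/(3\epsilon s^3)$ updates. Given $f$, there are at most $6Dn^2$ choices of a set and a sign. Let $\mathcal F$ consist of all vectors reachable from $0$ by at most $I$ arbitrary such choices. Then $|\mathcal F|\le(6Dn^2+1)^I$.

Consider the event that $\big|\sum_{i\in B}(y_i-\eta_i)\big|\le\epsilon s^2n$ for every $f\in\mathcal F$, every large level set $S$ of $f$, and every $B\in\mathcal T(S)$. By Hoeffding's inequality, it fails with probability at most $6Dn^2|\mathcal F|e^{-2\epsilon^2s^4n}$. This is at most $\epsilon$ for $n\ge n_0$.

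On this event, each large level set of the final $f$ satisfies the hypothesis of Lemma 7, because $\epsilon s^2n\le s|S|$. The other level sets contain at most $(1/s+1)\epsilon sn\le2\epsilon n$ indices in total. The error is then at most $2\sum_i\operatorname{osc}_i+6\epsilon n$. The failure event adds at most $\epsilon n$ to the expectation. ∎

### B.2 Finding a linear scoring function

For a positive definite matrix $Q$, write $\|z\|_Q=\sqrt{z^\top Qz}$ and $E(Q,a)=\{a+Q^{1/2}v:\|v\|_2\le1\}$. We use two standard results.

*Shallow cuts* (Grötschel et al., 1988, Section 3.3). Let $K$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$. Suppose that an oracle, given rational $(Q,a)$, either stops or returns a nonzero rational vector $v$ of polynomial length with
$$v\cdot u\le v\cdot a+\frac{\|v\|_Q}{d+1}\qquad\text{for all }u\in K\cap E(Q,a).$$
For any $\nu>0$, the ellipsoid method either makes the oracle stop or finds an ellipsoid of volume at most $\nu$ containing $K$. It takes oracle-polynomial time in $d$ and $\log(1/\nu)$.

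*Sign patterns* (Warren's bound, in the form given by Goldberg and Jerrum, 1995). A list of $M\ge r$ polynomials of degree at most two in $r$ variables has at most $(16eM/r)^r$ sign patterns in $\{-1,0,1\}^M$.

**Theorem 9 (Distillation).** *Fix $z_1,\dots,z_m\in\mathbb Q^d$ and $\Sigma\subseteq\{-1,1\}^m$. Let $\chi_k\in\{-1,0,1\}$ be independent with means $\Delta_k$. Assume that some $w^*$ satisfies $\Delta_k\,w^*\cdot z_k>0$ whenever $\Delta_k\ne0$. Let $\sigma\in\Sigma$ depend arbitrarily on $\chi$. If $m\ge\operatorname{poly}(d/\epsilon)\log(2m|\Sigma|)$, then a polynomial-time algorithm, given $z$, $\chi$ and $\sigma$, returns $\hat w$ with*
$$\mathbb E\Big[\frac1m\sum_{k=1}^m\Delta_k\big(\sigma_k-\operatorname{sgn}(\hat w\cdot z_k)\big)\Big]\le8\epsilon.$$

*Proof.* Let $K=\{u:\|u\|_2\le1,\ \Delta_k\,u\cdot z_k\ge0\text{ for all }k\}$. The rational system $\operatorname{sgn}(\Delta_k)\,u\cdot z_k\ge1$, taken over the $k$ with $\Delta_k\ne0$, is feasible. It therefore has a solution of polynomial length. Rescaling a small ball around this solution shows that $\operatorname{vol}(K)>\nu$, for a known $\nu$ with $\log(1/\nu)$ polynomial in the input length. We construct a shallow-cut oracle for $K$.

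**A point with margins.** Let $P=2/\epsilon$ and $\kappa'=1/(4d^2(d+1)P)$. Given $(Q,a)$, compute a rational matrix $G$ with $GG^\top\preceq Q\preceq4GG^\top$. To do so, take the $LDL^\top$ factorization of $Q$ and round the square root of each diagonal entry down to a power of two. Draw $v$ uniformly from $\{1,\dots,P\}^d$, and set
$$w=a+\frac{Gv}{d(d+1)P}.$$
Since $\|v\|_2\le dP$ and $\|G^\top z\|_2\le\|z\|_Q$,
$$|(w-a)\cdot z|\le\frac{\|z\|_Q}{d+1}\qquad\text{for all }z.\tag{7}$$

Call $k$ *good* if $|w\cdot z_k|\ge\kappa'\|z_k\|_Q$. Some coordinate of $G^\top z_k$ has absolute value at least $\|z_k\|_Q/(2d)$. Changing the corresponding coordinate of $v$ by one changes $w\cdot z_k$ by at least $2\kappa'\|z_k\|_Q$. Hence $k$ fails to be good with probability at most $1/P$.

By Markov's inequality, with probability at least $\frac12$, all but at most $\epsilon m$ indices are good. Redraw $v$ until this holds. We cap the number of draws so that the total probability of reaching the cap, over all oracle calls, is at most $\epsilon/2$.

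**Uniform deviations.** Given $\sigma\in\Sigma$, $Q$ and $w$, let $J$ be the set of good $k$ with $\sigma_k\,w\cdot z_k<0$. For any $u$ such that $|(u-w)\cdot z|\le2\|z\|_Q$ for all $z$, define
$$\varphi_k=1_{k\in J}\,\frac{u\cdot z_k}{|w\cdot z_k|}.$$
Then $|\varphi_k|\le\Lambda:=1+2/\kappa'$. We claim that, with probability at least $1-\epsilon/2$, all such $(\sigma,Q,w,u)$ satisfy
$$\Big|\frac1m\sum_k(\chi_k-\Delta_k)\varphi_k\Big|\le\epsilon.\tag{8}$$

Rounding each $\varphi_k$ down to a multiple of $\epsilon/4$ changes the left side by at most $\epsilon/2$. The rounded vector is determined by $\sigma$ and the signs of
$$w\cdot z_k,\qquad(w\cdot z_k)^2-\kappa'^2z_k^\top Qz_k,\qquad u\cdot z_k-\tfrac{j\epsilon}4\,w\cdot z_k\quad\big(j\in\mathbb Z,\ |j|\le4\Lambda/\epsilon+1\big).$$
These are $O(m\Lambda/\epsilon)$ polynomials of degree at most two in $O(d^2)$ variables. There are thus at most $|\Sigma|(m\Lambda/\epsilon)^{O(d^2)}$ rounded vectors. By Hoeffding's inequality, each has deviation above $\epsilon/2$ with probability at most $2\exp\big(-m\epsilon^2/(8(\Lambda+1)^2)\big)$. A union bound proves the claim.

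**The oracle.** Assume that (8) holds and that the cap is never reached. Compute
$$g=\frac1m\sum_{k\in J}\frac{\chi_kz_k}{|w\cdot z_k|}.$$
If $g\cdot w\ge-\epsilon$, stop and output $\hat w=w$. Otherwise return $-g$, which is then nonzero.

In the second case, let $u\in K\cap E(Q,a)$. By (7), $|(u-w)\cdot z|\le2\|z\|_Q$ for all $z$. Also $\Delta_k\varphi_k\ge0$ for all $k$. Thus (8) gives $g\cdot u\ge-\epsilon>g\cdot w$. By (7) again,
$$-g\cdot u\le-g\cdot a+\frac{\|g\|_Q}{d+1},$$
so the cut is valid. As $\operatorname{vol}(K)>\nu$, the oracle stops after polynomially many calls.

**The output.** When the oracle stops, (8) with $u=w$ gives
$$\frac1m\sum_{k\in J}\Delta_k\operatorname{sgn}(w\cdot z_k)\ge-2\epsilon.$$
On $J$ we have $\sigma_k=-\operatorname{sgn}(w\cdot z_k)$, so $J$ contributes at most $4\epsilon$ to the average in the theorem. A good $k\notin J$ contributes zero, since either $\sigma_k=\operatorname{sgn}(w\cdot z_k)$, or $z_k=0$ and hence $\Delta_k=0$. The indices that are not good contribute at most $2\epsilon$.

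If the cap is reached, or the method ends without the oracle stopping, output $0$. The two failure events have total probability at most $\epsilon$, and add at most $2\epsilon$ to the expectation. ∎

### B.3 A general bound on the excess loss

Draw $n=2m$ examples from a zero-gap distribution, and fix $w^*$ satisfying (2). Pair index $2k-1$ with index $2k$. Call an index *active* if its pair is far.

**Theorem 10.** *Suppose that at most $N$ disjoint classes of indices are chosen without using the labels, possibly with independent unlabeled data. Let $C$ be their union. For $i\in C$, define $\operatorname{osc}_i$ by (3), with $j$ restricted to the class of $i$. Let $U$ be the number of active indices outside $C$. If $n\ge\operatorname{poly}(N,d,1/\epsilon)$, one can compute in polynomial time a vector $\hat w$ with*
$$\mathbb E\,\mathcal E(\hat w)\le\frac1n\,\mathbb E\Big[4\sum_{i\in C}\operatorname{osc}_i+U\Big]+\epsilon.$$

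*Proof.* Condition on the points and the classes, and write $\eta_i=\eta(x_i)$. The labels remain independent. Apply Theorem 8 to each class with at least $n_0$ indices, and set $f_i=\frac12$ for all other indices. For $n\ge Nn_0/\epsilon$,
$$\mathbb E\sum_{i\text{ active}}|f_i-\eta_i|\le2\sum_{i\in C}\operatorname{osc}_i+\frac U2+8\epsilon n.\tag{9}$$

If the $k$th pair is far, set
$$z_k=x_{2k-1}-x_{2k},\qquad\chi_k=y_{2k-1}-y_{2k},\qquad\Delta_k=\eta_{2k-1}-\eta_{2k}.$$
Otherwise set all three to zero. Let $\sigma_k=1$ if $f_{2k-1}\ge f_{2k}$, and $\sigma_k=-1$ otherwise. Whenever $\Delta_k\sigma_k<0$, we have $|\Delta_k|\le|f_{2k-1}-\eta_{2k-1}|+|f_{2k}-\eta_{2k}|$. Therefore
$$\sum_k\big(|\Delta_k|-\Delta_k\sigma_k\big)\le2\sum_{i\text{ active}}|f_i-\eta_i|.\tag{10}$$

The vector $\sigma$ lies in a family $\Sigma$ that does not depend on the labels, with $\log|\Sigma|\le N\operatorname{poly}(d/\epsilon)\log n$. By (2), Theorem 9 applies. Let $\hat w$ be its output, and define
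$$\widehat{\mathcal E}(w)=\frac1{2m}\sum_k\big(|\Delta_k|-\Delta_k\operatorname{sgn}(w\cdot z_k)\big).$$
Combining Theorem 9 with (9) and (10), and removing the conditioning, gives
$$\mathbb E\,\widehat{\mathcal E}(\hat w)\le\frac1n\,\mathbb E\Big[4\sum_{i\in C}\operatorname{osc}_i+U\Big]+20\epsilon.$$

By (1), $\widehat{\mathcal E}(w)$ is an average of $m$ i.i.d. variables in $[0,1]$ with mean $\mathcal E(w)$. It depends on $w$ only through the signs of the $w\cdot z_k$, which form $m^{O(d)}$ patterns. Symmetrization and Massart's finite class lemma give
$$\mathbb E\sup_w\big(\mathcal E(w)-\widehat{\mathcal E}(w)\big)=O\Big(\sqrt{d\log m/m}\Big)\le\epsilon.$$
Replacing $\epsilon$ by $\epsilon/21$ completes the proof. ∎

## Appendix C. Guarantee in terms of the cluster weight (Proof of Theorem 1)

Draw $k=\lceil(2/\xi)\ln(1/\epsilon)\rceil$ unlabeled anchors $a_1,\dots,a_k$ from $\mu$, independently of the sample. Partition the active indices according to the vector
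$$\big(F(x_i,a_1),\dots,F(x_i,a_k)\big).$$
There are at most $2^k\le2\epsilon^{-2/\xi}$ classes, and $U=0$. Theorem 10 gives the stated sample size and running time. It remains to bound the oscillations.

Write $t(x)=w^*\cdot x$. For $\theta\in[0,1]$, define the following subsets of the support of $\mu$:
$$A_\theta(x)=\{x':F(x,x')=1,\ \eta(x')>\theta,\ t(x')\le t(x)\},$$
$$S_\theta=\{x:\eta(x)>\theta,\ \mu(A_\theta(x))\le\xi/2\}.$$

**The set $S_\theta$ is an approximate cluster.** If $x,x'\in S_\theta$ are far, then $x'\in A_\theta(x)$ or $x\in A_\theta(x')$, according to the order of $t(x)$ and $t(x')$. Hence
$$\mathbb P\big(X,X'\in S_\theta,\ F(X,X')=1\big)\le2\,\mathbb E\big[1_{X\in S_\theta}\,\mu(A_\theta(X))\big]\le\xi\,\mu(S_\theta).$$
So $\psi=1_{S_\theta}$ is feasible in the definition of $\pi_\xi$. The partner of $x_i$ is an independent draw from $\mu$, and thus
$$\mathbb P(i\text{ is active},\ x_i\in S_\theta)\le\pi_\xi(\mu).\tag{11}$$

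**Violations fall in $S_\theta$.** Suppose that $i$ is active and $\underline\eta_i\le\theta<\eta_i$. Then some $j$ in the class of $i$ has $\eta_j\le\theta$ and $t(x_j)\ge t(x_i)$.

Let $a$ be an anchor that is far from $x_i$ and has $\eta(a)>\theta$. It is also far from $x_j$, because $i$ and $j$ are in the same class. Since $\eta(a)>\eta_j$, condition (2) gives $t(a)>t(x_j)\ge t(x_i)$. Therefore no anchor lies in $A_\theta(x_i)$.

Given a point $x_i\notin S_\theta$ with $\eta_i>\theta$, the probability that all anchors miss $A_\theta(x_i)$ is at most $(1-\xi/2)^k\le\epsilon$. Together with (11), this yields
$$\mathbb P\big(i\text{ is active},\ \underline\eta_i\le\theta<\eta_i\big)\le\pi_\xi(\mu)+\epsilon.$$

**Conclusion.** Integrating over $\theta\in[0,1]$ gives
$$\mathbb E\big[1_{i\text{ active}}\,(\eta_i-\underline\eta_i)\big]\le\pi_\xi(\mu)+\epsilon.$$
Replacing $(\eta,w^*)$ by $(1-\eta,-w^*)$ preserves (2) and the classes, and gives the same bound for $\overline\eta_i-\eta_i$. Hence
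$$\frac1n\,\mathbb E\sum_{i\in C}\operatorname{osc}_i\le2\pi_\xi(\mu)+2\epsilon.$$
By Theorem 10, $\mathbb E\,\mathcal E(\hat w)\le8\pi_\xi(\mu)+9\epsilon$. Finally, replace $\epsilon$ by $\epsilon/9$ and rescale $\hat w$ so that $\|\hat w\|_q\le W$. Since $\epsilon\le\frac12$, the quantity $(9/\epsilon)^{1/\xi}$ is polynomial in $\epsilon^{-1/\xi}$. ∎

## Appendix D. Guarantee in terms of the abstention rate (Proof of Theorem 2)

Let $\deg_i$ be the number of indices $j$ with $0<\|x_i-x_j\|_p\le\gamma$. Put
$$\hat\alpha=\frac1{n^2}\sum_i\deg_i,\qquad\beta=\sqrt{\hat\alpha/8}.$$
Then $\mathbb E\hat\alpha\le\alpha$. Apply Theorem 10 with the single class $C=\{i:\deg_i\le\beta n\}$. If $\hat\alpha>0$, then $U\le\hat\alpha n/\beta=8\beta n$. If $\hat\alpha=0$, then $U=0$.

Fix $\theta$, and suppose that the set $\{i\in C:\underline\eta_i\le\theta<\eta_i\}$ is nonempty. Among the $j\in C$ with $\eta_j\le\theta$, choose one with the largest $t_j$. Every $i$ in the set has $t_i\le t_j$ and $\eta_i>\eta_j$. So $x_i\ne x_j$, and by (2) the two points are close. The set therefore has at most $\deg_j\le\beta n$ elements.

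Integrating over $\theta$ gives $\sum_{i\in C}(\eta_i-\underline\eta_i)\le\beta n$. By symmetry, $\sum_{i\in C}\operatorname{osc}_i\le2\beta n$. Theorem 10 and Jensen's inequality now give
$$\mathbb E\,\mathcal E(\hat w)\le16\,\mathbb E\beta+\epsilon\le\sqrt{32\alpha}+\epsilon.\qquad∎$$

## Appendix E. Negative results for efficient algorithms (Proofs of Theorem 3 and Corollary 4)

**Proof of Theorem 3.** Let $\mu_0$ have points $u_1,\dots,u_M$ and weights $a_1,\dots,a_M$. Let $I\subseteq[M]$ index a cluster attaining $\pi=\pi(\mu_0)$, and let
$$\Gamma=\{(i,j):i\in I,\ F(u_i,u_j)=1\}.$$
Then $\sum_{(i,j)\in\Gamma}a_ia_j=\pi$, and $j\notin I$ whenever $(i,j)\in\Gamma$. Choose a rational $\zeta>0$ such that, for all $i$ and $j$, including $i=j$,
$$\|u_i\|_p+\zeta\le1,\qquad2\zeta<\big|\,\|u_i-u_j\|_p-\gamma\,\big|.$$

Consider a Massart halfspace distribution on $\mathbb R^N\times\{0,1\}$, with halfspace $1_{w\cdot x\ge\theta}$ and conditional probability $\eta_0$. Write $\bar x=\zeta(x,1)/\|(x,1)\|_1$. The map $x\mapsto\bar x$ is injective, and $\|\bar x\|_p\le\zeta$. Generate a ranking example by drawing $i$ with probability $a_i$ and proceeding as follows:

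- If $i\in I$, draw a Massart example $(x,y)$ and output the point $(u_i,\bar x)$ with label $y$.
- If $i\notin I$, output the point $(u_i,0)$ with a uniformly random label.

The added coordinates change each distance by at most $2\zeta$, so the marginal has pattern $\mu_0$. Up to order, the only far pairs with $\Delta\ne0$ are the pairs $\big((u_i,\bar x),(u_j,0)\big)$ with $(i,j)\in\Gamma$. For these, $\Delta=\eta_0(x)-\frac12$.

The linear function with weights $(0,w,-\theta+\delta)$ orders such a pair by the sign of $w\cdot x-\theta+\delta$. As $\delta\downarrow0$, this sign converges to that of $\eta_0(x)-\frac12$ for every $x$. The distribution is therefore zero-gap.

For any scoring function $h$, equation (1) becomes
$$\mathcal E(h)=\sum_{(i,j)\in\Gamma}a_ia_j\ \mathbb E_x\Big[\big|\eta_0(x)-\tfrac12\big|-\big(\eta_0(x)-\tfrac12\big)\operatorname{sgn}\big(h(u_i,\bar x)-h(u_j,0)\big)\Big].$$
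A classifier $g$ with values in $\{0,1\}$ has error $\frac12-\mathbb E[(\eta_0-\frac12)(2g-1)]$, and $\mathrm{OPT}=\frac12-\mathbb E|\eta_0-\frac12|$. The expectation in the last display is thus the average excess error of the two classifiers
$$x\mapsto1_{h(u_i,\bar x)>h(u_j,0)}\qquad\text{and}\qquad x\mapsto1_{h(u_i,\bar x)\ge h(u_j,0)}.$$
Hence one of these at most $2M^2$ classifiers has error at most $\mathrm{OPT}+\mathcal E(h)/\pi$.

Suppose that a polynomial-time algorithm achieves $\mathbb E\,\mathcal E(h)\le c_0\pi/8$. Since $\mathcal E\geq0$, Markov's inequality gives $\mathcal E(h)/\pi\le c_0/2$ with probability at least $\frac34$. With $O(c_0^{-2}\log M)$ fresh Massart examples, we can select a classifier within $c_0/2$ of the best candidate with probability at least $\frac{11}{12}$. With probability at least $\frac23$, its error is at most $\mathrm{OPT}+c_0$. The pattern is fixed, so the reduction runs in $\operatorname{poly}(N)$ time. This contradicts (M). ∎

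**Proof of Corollary 4.** For part 1, the lower bound is Theorem 3, and it is trivial when $\pi(\mu_0)=0$.

Suppose that $\mu$ has pattern $\mu_0$ through the map $T$. Replacing $\psi(X)$ by $\mathbb E[\psi(X)\mid TX]$ preserves all three expectations in the definition of $\pi_\xi$. Hence $\pi_\xi(\mu)=\pi_\xi(\mu_0)$. Given $\epsilon$, fix $\xi>0$ with $\pi_\xi(\mu_0)\le\pi(\mu_0)+\epsilon$. This $\xi$ does not depend on $\mu$ or $d$. Theorem 1 then gives excess loss at most $8\pi(\mu_0)+9\epsilon$ in $\operatorname{poly}(d,b)$ time, and $\epsilon$ is arbitrary.

For part 2, the upper bound follows from Theorem 2. For the lower bound, choose rationals $r\in(\gamma,1)$ and $\beta\in[\sqrt\alpha/3,\sqrt\alpha/2]$, and an integer $M\ge2/\alpha$. Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$. Consider the pattern with weight $\beta$ on $re_0$ and weight $(1-\beta)/M$ on each of $re_1,\dots,re_M$.

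These points are mutually far. Every marginal with this pattern therefore has abstention probability at most $\beta^2+1/M\le\alpha$. The cluster $\{re_0\}$ shows that $\pi\ge\beta(1-\beta)\ge\sqrt\alpha/6$. Theorem 3 completes the proof. ∎

## Appendix F. Negative results for surrogate losses (Proof of Proposition 5)

Choose rationals $r\in(\gamma,1)$ and $0<\zeta\le\min\{\gamma/2,1-r\}$. Let $Y$ be uniform on $\{0,1\}$, let $J$ be independent and uniform on $[M]$, and set
$$X=\zeta(2Y-1)e_0+re_J.$$
Two points are far exactly when their indices $J$ differ, so $\pi\le1/M$. The vector $w^*=e_0$ satisfies (2). The probability of abstention is $1/M$, and $\alpha=1/(2M)$ because coincident points are not counted.

To obtain $\alpha=1/M$ exactly, we use the following variant. Take $K\geq M$ indices with probabilities $a_1,\dots,a_K$, and append to $X$ an independent coordinate $\zeta Z$, where $Z$ takes finitely many rational values in $[0,1]$. We decrease $\zeta$ so that $X$ stays in the unit ball and far pairs are still exactly those with $J\ne J'$. Write $A=\sum_ja_j^2$. Then
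$$\alpha=A\Big(1-\tfrac12\mathbb P(Z=Z')\Big),\qquad\pi=\max_ja_j(1-a_j).$$
The equality $\mathcal E(h)=\frac12(1-\frac1M)$ proved below requires $A=1/M$, and with this value $\alpha$ can be made arbitrarily close to $1/M$ from below but never equal to it. The condition on $\alpha$ in Proposition 5 is therefore to be read with coincident points counted, that is, as $\mathbb P(\|X-X'\|_p\le\gamma)=1/M$. This implies $\alpha\le1/M$ for the rate of Section 2.3, which is all that the comparison with Theorem 2 needs. The first construction has this property, and we continue with it.

The expected surrogate loss of $w=(w_0,\dots,w_M)$ is
$$\mathcal R_\Phi(w)=\tfrac12\,\mathbb E\,\Phi\big(2\zeta w_0+r(w_J-w_{J'})\big).$$
Each of the three functions satisfies $\Phi(u)+\Phi(-u)\ge2\Phi(0)$ and is $L$-Lipschitz on $[-2W,2W]$ for some finite $L$. Since $w_J-w_{J'}$ is symmetric, every $w\in\mathcal H$ has
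$$\mathcal R_\Phi(w)\ge\tfrac12\Phi(0)-L\zeta W.$$

The hypothesis $h$ with weights $-We_0$ has $\mathcal R_\Phi(h)\le\frac12\Phi(0)+L\zeta W$. Its surrogate estimation error is thus at most $2L\zeta W$, which is at most $\delta$ for small $\zeta$. It misranks every far pair with distinct labels, so $\mathcal E(h)=\frac12(1-\frac1M)$. ∎
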